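\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{question*}{Question}
\DeclareMathOperator{\cuts}{cuts}

\title{How the Number of Cuts Depends on the Entitlements\\ in Proportional Cake-Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval cake is shared by $n$ agents with nonatomic value measures and positive entitlements $t_1,\dots,t_n$ that sum to $1$. Define the imbalance of the entitlements as $d=\min_{0<q\le n}\big(\sum_i\lceil qt_i\rceil-q\big)$, a number between $0$ and $n-1$. For every entitlement vector, the number of cuts that a proportional division needs under worst-case valuations is shown to be at least $n-1+d/2$, at most $n+3d+O(\sqrt n)$, and at most $n+d+o(n)$. Consequently, $n+o(n)$ cuts suffice exactly when the total variation distance from equal entitlements tends to $0$, and $2n-o(n)$ cuts are needed exactly when it tends to $1$.
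\end{abstract}

\section{Introduction}
In \emph{fair cake-cutting}, an interval is divided among $n$ agents who may disagree about the values of its parts. A good division should be fair, and it should also use few cuts, since scattered fragments of land or time are of little use. For agents with equal rights these two aims are compatible. By a classical result of Steinhaus \cite{St}, $n-1$ cuts are enough to give every agent at least $1/n$ of her total value.

Suppose now that agent $i$ has a right to a fraction $t_i$ of her total value, where $\sum_i t_i=1$. A division that respects these rights is called \emph{$t$-proportional}. Segal-Halevi \cite{SH} found a vector $t$ that may require $2n-2$ cuts, proved that $O(n\log n)$ cuts always suffice, and conjectured that $2n-2$ do. Crew, Narayanan and Spirkl \cite{CNS} lowered the upper bound to $3n-4$, which is the best published bound that we know. Related work treats the number of queries \cite{CF,BM}, connected strongly-proportional divisions \cite{JJSY}, and the number of cuts when entitlements are equal and all shares must have the same length \cite{KRS}.

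The bounds above refer to the worst entitlement vector, and in the example requiring $2n-2$ cuts one agent owns almost the entire cake. They do not say whether the difficulty comes from such extreme inequality, or appears as soon as the entitlements differ. For instance, when all entitlements are at most $1/(n-1)$, even the conjectured bound would leave the answer anywhere between $n$ and $2n$. This leads to the question studied here:

\begin{quote}
\emph{Given the entitlement vector $t$, how many cuts does a $t$-proportional division need?}
\end{quote}

Let $\cuts(t)$ denote this number, in the worst case over the valuations. We show that it is governed by the \emph{imbalance}
\begin{equation}\label{eq:d}
d(t):=\min_{0<q\le n}\Big(\sum_{i=1}^n\lceil qt_i\rceil-q\Big).
\end{equation}
Informally, if the cake is served in portions of size $1/q$ and every entitlement is rounded up to whole portions, then the bracket counts the missing portions. The imbalance is $0$ for equal entitlements and never exceeds $n-1$. The following bounds hold for every $t$, with error terms that are uniform in $t$.
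\begin{itemize}
\item Lower bounds (Section \ref{sec:lower}):
\[
\cuts(t)\ge n-1+\tfrac12 d(t),\qquad \cuts(t)\ge 2n-1-\tfrac72\big(n-d(t)\big).
\]
\item Upper bounds (Section \ref{sec:upper}):
\[
\cuts(t)\le n+3d(t)+O(\sqrt n),\qquad \cuts(t)\le n+d(t)+o(n).
\]
\end{itemize}
Thus the number of cuts beyond $n-1$ is $\Theta(d(t))$ whenever $d(t)\ge\sqrt n$. At the other end, $2n-\cuts(t)$ is within a factor $7/2$ of $n-d(t)$, up to an additive $o(n)$.

For entitlements that are all at most $1/(n-1)$, the answer is $n+O(\sqrt n)$. For entitlements that are all at most $1/q$, where $q\le n$ is an integer, the worst case is $2n-q+o(n)$. For a uniformly random entitlement vector and large $n$, the expectation of $\cuts(t)$ is below $1.59n$. Nearly $2n$ cuts are needed only when almost all of the entitlement belongs to a vanishing fraction of the agents. These upper bounds are asymptotic, and we do not prove the exact bound $2n-2$ conjectured in \cite{SH}.

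The upper bounds are the main contribution. Their key step (Lemma \ref{lem:window}) hands out a stretch of cake to about $\sqrt n$ agents, with no loss of value and only a constant number of extra cuts. Several ingredients come from earlier work. The lower bounds extend the example of \cite{SH}. As in \cite{CNS}, an agent may be served partly in one subproblem and partly in another. Lemma \ref{lem:base} combines the halving idea of Stromquist and Woodall \cite{SW} with digit-by-digit rounding as in discrepancy theory \cite{LSV}. Lemma \ref{lem:run} adapts R\"odl's argument for increasing paths in edge-ordered graphs (see \cite{Mi}), and Lemma \ref{lem:select} uses the standard exponential-weights method.

\section{Definitions}
The cake is $C=[0,1]$. Each agent $i\in\{1,\dots,n\}$ has a nonatomic Borel probability measure $V_i$ on $C$ and an entitlement $t_i>0$, with $\sum_it_i=1$. For a set $S$ of agents we write $t(S):=\sum_{i\in S}t_i$, and likewise for other vectors.

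An \emph{allocation with $k$ cuts} splits $C$ into $k+1$ intervals and assigns each of them to an agent. Agent $i$ is \emph{satisfied} if her share $X_i$ has $V_i(X_i)\ge t_i$. The allocation is \emph{$t$-proportional} if all agents are satisfied. We define $\cuts(t)$ as the least $k$ such that, for all measures $V_1,\dots,V_n$, some $t$-proportional allocation has at most $k$ cuts.

The expression minimized in \eqref{eq:d} is lower semicontinuous in the real variable $q$ and equals $n-q$ for $q\le1$, so the minimum is attained. The choice $q=1/\max_it_i$ gives
\begin{equation}\label{eq:dmax}
0\le d(t)\le n-1/\max\nolimits_i t_i .
\end{equation}
The total variation distance between $t$ and the vector of equal entitlements is
\[
\Delta(t):=\sum_i\max(t_i-1/n,\,0)=1-\sum_i\min(t_i,\,1/n).
\]
We abbreviate $d=d(t)$ and $\Delta=\Delta(t)$.

\begin{lemma}\label{lem:tv}
For every $t$, we have $n\Delta\le d\le 2n\sqrt\Delta$ and $n-d\ge\frac25\,n(1-\Delta)$.
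\end{lemma}
\begin{proof}
For $0<q\le n$ we have $\lceil qt_i\rceil-qt_i\ge\max(1-nt_i,0)$. Summing over $i$ gives $d\ge n\Delta$.

If $\Delta=0$ then $d=0$. Otherwise let $x=\sqrt\Delta$ and $q=(1-x)n$. An agent with $t_i>1/q$ has $t_i-1/n>xt_i$, so these agents have total entitlement at most $\Delta/x=x$. Hence $\sum_i\lceil qt_i\rceil\le n+nx$ and $d\le2nx$.

Finally, $n-d\ge\sum_i\{qt_i\}$ for every $q\in(0,n]$, where $\{\cdot\}$ is the fractional part. The mean of $\{\cdot\}$ over $[0,y]$ is at least $\frac25\min(y,1)$. Indeed, it is $y/2$ for $y\le1$, and it is $\frac{k+f^2}{2(k+f)}\ge\frac25$ for $y=k+f$ with an integer $k\ge1$ and $0\le f<1$. Averaging over $q$ gives $n-d\ge\frac25\sum_i\min(nt_i,1)=\frac25n(1-\Delta)$.
\end{proof}

\section{Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
(a) For every entitlement vector $t$,
\[
\cuts(t)\ge n-1+\tfrac12d\qquad\text{and}\qquad\cuts(t)\ge2n-1-\tfrac72(n-d).
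\]

(b) For all integers $1\le q\le n$, there is a vector $t$ with $\max_it_i\le1/q$ and $\cuts(t)\ge2n-q-1$.
\end{theorem}
\begin{proof}
Both parts use the following valuations, with a parameter $h\ge1$. The cake is made of $2(n-h)+1$ consecutive segments, valued as in the table.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
Agents $1,\dots,h$ & $w_0$ & 0 & $w_1$ & 0 & $w_2$ & $\cdots$ & 0 & $w_{n-h}$\\ \hline
Agent $h+1$ & 0 & 1 & 0 & 0 & 0 & $\cdots$ & 0 & 0\\ \hline
Agent $h+2$ & 0 & 0 & 0 & 1 & 0 & $\cdots$ & 0 & 0\\ \hline
$\cdots$ & & & & & & $\cdots$ & & \\ \hline
Agent $n$ & 0 & 0 & 0 & 0 & 0 & $\cdots$ & 1 & 0\\ \hline
\end{tabular}
\end{center}
Agents $1,\dots,h$ have the same measure. Call their $n-h+1$ valuable segments \emph{islands}. In a $t$-proportional allocation, an interval held by one of these agents meets at most one island, since otherwise it contains the only segment valued by some other agent.

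(a) For equal entitlements the claims follow from $\cuts(t)\ge n-1$. Otherwise sort $t_1\ge\dots\ge t_n$, and let $h$ be the largest index with $t_h>1/(n-h+1)$. Then $1\le h<n$. Give all islands the same value. Each agent $i\le h$ needs at least $\lceil(n-h+1)t_i\rceil\ge2$ intervals, so
\[
\cuts(t)\ge n-1+L,\qquad\text{where } L:=\sum_{i\le h}\big(\lceil(n-h+1)t_i\rceil-1\big)\ge h.
\]
By the maximality of $h$, every $i>h$ has $t_i\le1/(n-h)$. Taking $q=n-h$ in \eqref{eq:d} therefore gives $d\le L+h\le2L$, which proves the first bound.

The first $h$ entitlements exceed $1/n$, so $h\le n(1-\Delta)\le\frac52(n-d)$ by Lemma \ref{lem:tv}. Together with $L\ge d-h$, this proves the second bound.

(b) Let $h=q$ and $\lambda=1/(2n^2)$. Set $w_1=\dots=w_{n-q}=\lambda$, and put the remaining value on island $0$. Give each of the last $n-q$ agents the entitlement $\lambda/n$, and split the rest equally among the first $q$ agents.

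Each of the first $q$ agents needs more than $(n-q)\lambda$, so she has an interval meeting island $0$. Together they need more than $1-\lambda$, so each of the other $n-q$ islands also meets one of their intervals. Hence they hold at least $n$ intervals, and the other agents hold at least $n-q$.
\end{proof}

\section{Upper Bound}\label{sec:upper}
Besides the theorem of Steinhaus, we use the following two results.

\begin{theorem*}[Hobby and Rice \cite{HR}]
Given $n$ integrable real functions on an interval, one can make at most $n$ cuts and sort the resulting subintervals into two sets so that each function has the same integral over both sets.
\end{theorem*}

\begin{theorem*}[Multi-cake theorem, Segal-Halevi \cite{SHmulti}]
Suppose that $n$ agents have value densities on a union of $m$ disjoint intervals, and let $k\ge1$ be an integer. There are disjoint shares, each consisting of at most $k$ subintervals of these intervals, that give every agent at least a fraction $\min\big(\frac1n,\frac k{m+n-1}\big)$ of her total value.
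\end{theorem*}

We also use Hoeffding's inequality \cite{Ho}: a sum of independent variables with ranges of lengths $\ell_i$ deviates from its mean by more than $x$, in a given direction, with probability at most $\exp(-2x^2/\sum_i\ell_i^2)$.

\begin{theorem}\label{thm:upper}
(a) There is an absolute constant $K$ such that, for all $n$ and $t$,
\[
\cuts(t)\le n+3d(t)+K\sqrt n.
\]

(b) For every $\varepsilon>0$ there is an $n_0$ such that, for all $n\ge n_0$ and all $t$,
\[
\cuts(t)\le n+d(t)+\varepsilon n.
\]
\end{theorem}

The proof rests on one notion. A \emph{grid} for a set $S$ of agents is a partition of the cake into intervals, called \emph{cells}, such that $V_j(Q)\le t_j$ for every cell $Q$ and every $j\in S$. Agents with small entitlements and a common grid of $O(n)$ cells can be served at about one cut each (Lemma \ref{lem:grid}). If there is no such grid, then some agent can be satisfied with an interval that is worth very little to the others on average (Lemma \ref{lem:select}), and this creates room.

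\subsection{Preliminaries}
From now on, \emph{all measures have positive densities}. This loses no generality. The distribution function of a nonatomic measure is a uniform limit of strictly increasing piecewise-linear ones. Among the corresponding allocations with at most $k$ cuts, a subsequence has a fixed sequence of owners and converging cut points, and its limit is $t$-proportional for the original measures.

We use three operations freely.
\begin{itemize}
\item \emph{Discarding.} Unassigned cake can be attached to a neighboring piece. So it suffices to find non-overlapping satisfying shares, and the number of cuts is then less than the number of assigned intervals.
\item \emph{Gluing.} A finite union of intervals can be treated as one interval by concatenating its parts in order. The junctions are called \emph{seams}. A cut in the glued cake adds at most one cut to $C$. A grid of $C$ induces a grid of the glued cake with no more cells.
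\item \emph{Cloning.} An agent can be replaced by several agents who have her measure and share her entitlement equally.
\end{itemize}

The first lemma is only a tool for agents to whom the main argument does not apply. Like Lemma \ref{lem:grid} below, it allows entitlements that sum to less than $1$.

\begin{lemma}\label{lem:base}
If $\sum_it_i\le1$, then $n$ agents can be satisfied with at most $2n$ cuts.
\end{lemma}
\begin{proof}
We may assume that $\sum_it_i=1$ and, by the same compactness argument, that every $t_i$ is a multiple of $2^{-k}$. Call a list of allocations \emph{fair} if the average value of agent $i$'s share over the list is $t_i$, for every $i$. Let the \emph{cost} of a list be the number of points at which the owner changes, summed over its allocations. There is a fair list of length $2^k$ and cost $0$, in which each allocation gives the entire cake to one agent.

Take a fair list $X^1,Y^1,\dots,X^m,Y^m$ of cost at most $2n$. Place $m$ copies of $C$ end to end. On copy $h$, let $f_i$ be the density of $V_i$ multiplied by $\mathbf 1_{X^h_i}-\mathbf 1_{Y^h_i}$. Apply the Hobby--Rice theorem to $f_1,\dots,f_n$, obtaining two sets $P$ and $\bar P$.

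Form a list of $m$ allocations, the $h$-th of which follows $X^h$ on $P$ and $Y^h$ on $\bar P$ within copy $h$. Form a second list with $P$ and $\bar P$ exchanged. Each agent has the same total value in the two lists, so both are fair. Every old change of owner away from the new cuts appears in exactly one list, and every new cut accounts for at most two changes. The two costs therefore sum to at most $4n$, and one of them is at most $2n$. After $k$ such halvings a single allocation remains.
\end{proof}

\subsection{Dividing a short stretch of cake}
In this subsection each agent $j$ has a finite measure $\nu_j$ with positive density and a \emph{cap} $c_j>0$.

A \emph{run} is a sequence of consecutive intervals $I_1,\dots,I_k$, assigned to distinct agents $j_1,\dots,j_k$, such that $\nu_{j_i}(I_i)\ge c_{j_i}$ whenever $1<i<k$. Thus only the first and last agents may fall short of their caps. The \emph{span} of the run is $I_1\cup\dots\cup I_k$, and its \emph{worth} is $\sum_i\min(c_{j_i},\nu_{j_i}(I_i))$. The empty run is allowed.

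\begin{lemma}\label{lem:run}
Let $U$ be an interval of positive length and $g$ a positive integer. Let $T$ be a set of more than $g^2$ agents, each with $\nu_j(U)\le gc_j$. Then some run with agents from $T$ has span $U$ and worth at least $\min_{j\in T}\nu_j(U)$.
\end{lemma}
\begin{proof}
Put $s_j=c_j/\nu_j(U)\ge1/g$. For $\theta\in[0,1]$, let $x_j(\theta)$ be the point of $U$ that has a fraction $\theta$ of $\nu_j(U)$ to its left. At each \emph{level} $\theta\in(0,1)$, order the agents of $T$ by increasing $x_j(\theta)$, breaking ties by index.

A \emph{tile} is a pair $(j,\theta)$ with $j\in T$ and $-s_j<\theta<1$. It starts at level $\theta$ and ends at level $\theta'=\theta+s_j$. Call it \emph{good} if either
\begin{itemize}
\item $\theta'\ge1$, or
\item $\theta'<1$, and at least $g$ agents $i$ come after $j$ in the order at level $\theta'$ and have a good tile $(i,\theta')$.
\end{itemize}
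Other tiles are \emph{bad}. Each step of this recursion raises the level by at least $1/g$, so it is well defined and gives Borel sets of tiles. We measure sets of tiles by Lebesgue measure in $\theta$, summed over $j$.

For $\theta\in(0,1)$, let $b(\theta)$ and $b'(\theta)$ be the numbers of bad tiles that start and end at $\theta$, respectively. Among the $|T|-b(\theta)$ agents whose tile starting at $\theta$ is good, all but the last $g$ in the order also have a good tile ending at $\theta$. Hence $b'(\theta)\le b(\theta)+g$.

All bad tiles end in $(0,1)$. So the bad tiles that start at a level $\le0$ have measure $\int_0^1(b'-b)\le g$. The set of all tiles that start at a level $\le0$ has measure $\sum_{j\in T}s_j>g$, so one of them is good. Let $j_1$ be its agent and $\theta_1>0$ its end level.

Suppose that good tiles of distinct agents $j_1,\dots,j_k$ have been chosen, each starting where the previous one ends, and that the last ends at $\theta_k<1$. Since $\theta_k>(k-1)/g$, we have $k\le g$. Hence one of the $g$ agents provided by the goodness of the last tile is still unused. Call her $j_{k+1}$ and append the tile $(j_{k+1},\theta_k)$. Eventually some $\theta_k$ is at least $1$. Replace it by $1$, and put $\theta_0=0$.

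Give agent $j_i$ the interval $[x_{j_i}(\theta_{i-1}),x_{j_i}(\theta_i)]$. These intervals appear in order and do not overlap, since $x_{j_i}(\theta_i)\le x_{j_{i+1}}(\theta_i)$. Agent $j_i$ receives $(\theta_i-\theta_{i-1})\nu_{j_i}(U)$, which is at most her cap, with equality for $1<i<k$. These values sum to at least $\min_{j\in T}\nu_j(U)$. Enlarging the intervals to close the gaps gives the required run.
\end{proof}

The next lemma replaces the minimum by a weighted average, at the price of a second run.

\begin{lemma}\label{lem:window}
Let $g$ be a positive integer. Let an interval $W$ be partitioned into at most $g$ subintervals (cells), each worth at most $c_j$ to every agent $j$. Let $p=\sum_jw_j\nu_j$, where
\[
0\le w_j\le\frac1{1000g^2}\qquad\text{and}\qquad\sum_jw_j\le1.
\]
Then there are a run in $W$ with some span $I$, and a run of other agents in the glued cake $W\setminus I$, whose total worth is at least $p(W)$.
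\end{lemma}
\begin{proof}
The proof is by induction on $g$. Define the \emph{gain} of a run in $W$ as its worth minus the $p$-measure of its span. By compactness there is a run of maximum gain $\eta$, and $\eta\ge0$ because of the empty run. Let $I$ be its span and $G$ its set of agents, and put $W'=W\setminus I$. It suffices to find a run in the glued $W'$, with agents outside $G$, of worth at least $p(W')-\eta$. If $p(W')\le\eta$ the empty run will do, so assume $p(W')>\eta$. Define
\[
\delta_j=\nu_j(W')-p(W'),\qquad T=\{j:\delta_j\ge-\eta\}.
\]
If $|T\setminus G|>g^2$, then Lemma \ref{lem:run} supplies the run. We assume that $|T\setminus G|\le g^2$ and derive a contradiction.

An inner interval $(x,y]$ of a run contains the right endpoint of a cell, since otherwise it would be worth less than a cell, and hence less than its owner's cap. So $|G|\le g+2$, which gives $|T|\le4g^2$ and $w(T)\le1/250$. By the definition of $p$,
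\[
\sum_{j\in T}w_j\delta_j=\Big(1-\sum_jw_j\Big)p(W')+\sum_{j\notin T}w_j(-\delta_j).
\]
The right side combines numbers larger than $\eta$, with nonnegative coefficients whose sum is $1-w(T)\ge1/2$. It is therefore strictly larger than $\eta/2$.

Now shift weight towards $T$. Let
\[
w'_j=168\,w_j\mathbf 1_{j\in T}+\big(1-168\,w(T)\big)w_j,\qquad p'=\sum_jw'_j\nu_j.
\]
Then $0\le w'_j\le169w_j$ and $\sum_jw'_j\le1$, and
\begin{equation}\label{eq:boost}
p'(W')-p(W')=168\sum_{j\in T}w_j\delta_j>84\eta.
\end{equation}

Suppose first that $g\le12$. Then $W'$ splits into at most $13$ intervals $U$, each inside a cell. Giving $U$ to any one agent is a run, so $\nu_j(U)\le p(U)+\eta$ for all $j$. Hence $p'(U)\le p(U)+\eta$. Summing over $U$ contradicts \eqref{eq:boost}.

Suppose next that $g\ge13$, and let $g'=\lfloor g/13\rfloor\ge g/26$. Then $W'$ splits into at most $27$ intervals $U$ of $W$, each covered by at most $g'$ cells. Since $w'_j\le1/(1000g'^2)$, the induction hypothesis gives two runs for $U$ of total worth at least $p'(U)$. If the second run crosses the seam left by the first, split it there. This does not decrease the total worth. We obtain at most three runs in $W$, with non-overlapping spans inside $U$. Each has gain at most $\eta$, so $p'(U)\le p(U)+3\eta$. Summing over $U$ gives $p'(W')-p(W')\le81\eta$, again contradicting \eqref{eq:boost}.
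\end{proof}

\subsection{Agents with a common grid}
\begin{lemma}\label{lem:grid}
For every $A\ge1$ there is a constant $K_A$ with the following property. Let $q\ge1$ and $\sum_jt_j\le1$, and let $E$ be a set of agents with $t(E)\le1/4$. Suppose that the agents outside $E$ have entitlements at most $1/q$ and a grid of at most $Aq$ cells. Then all $n$ agents can be satisfied with at most $n+|E|+K_A\sqrt q$ cuts.
\end{lemma}
\begin{proof}
Every $j\notin E$ has $t_j\ge1/(Aq)$, so there are at most $Aq$ such agents. Lemma \ref{lem:base} thus gives the bound $n+|E|+Aq$, and we may assume that $q$ is large in terms of $A$. Subdivide cells so that their number $M$ is a power of two with $q\le M\le2Aq$.

\medskip\noindent\emph{Step 1: choosing the order in which the cake is used.}
Let $z=\lfloor\frac12\log_2q\rfloor$. For $0\le k<z$, put $a_k=q/2^{k+2}\ge\sqrt q/2$, and let $g_k$ be the largest power of two not exceeding $\sqrt{a_k}/50$. We construct sets $C=R_0\supset R_1\supset\dots\supset R_z$, where $R_k$ consists of $M/2^k$ cells and
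\begin{equation}\label{eq:rest}
V_j(R_k)\ge2^{-k}\Big(1-\frac1{2z}\Big)^k\ge2^{-k-1}\qquad\text{for all }j\notin E.
\end{equation}

Cut the glued $R_k$ into \emph{blocks} of $g_k$ consecutive cells. Their number $B_k=M/(2^kg_k)$ is even and at most $800A\sqrt{a_k}$. Pair the blocks, and form $R_{k+1}$ by taking one block from each pair, uniformly and independently.

Fix $j\notin E$ and let $v=V_j(R_k)\ge2a_k/q$. Each block is worth at most $g_k/q$ to $j$, so the squared block values sum to at most $vg_k/q$. By Hoeffding's inequality,
\[
\Pr\Big[V_j(R_{k+1})<\frac v2-\frac v{4z}\Big]\le\exp\Big(-\frac{qv}{8z^2g_k}\Big)\le\exp\big(-q^{1/4}/z^2\big)<\frac1{Aq}.
\]
So some choice satisfies \eqref{eq:rest}. We call the blocks of $R_k\setminus R_{k+1}$ the \emph{windows of phase $k$}. Note that
\begin{equation}\label{eq:blocks}
\sum_kB_k=O(A\sqrt q),\qquad\sum_kB_k/a_k=O(Aq^{-1/4}).
\end{equation}

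\medskip\noindent\emph{Step 2: dividing the windows.}
We hand out the windows one at a time, in order of phase. Let $R$ be the remaining cake. Each remaining agent has a residual demand $s_j$, initially $t_j$, and she leaves when it reaches $0$. A remaining agent is \emph{regular} if she is outside $E$ and has not yet been assigned anything. Otherwise she is \emph{exceptional}. With $r_j:=s_j/V_j(R)$, we maintain
\begin{equation}\label{eq:inv}
\sum_jr_j\le1,\qquad\rho:=\sum_{j\text{ exceptional}}r_j\le\frac12.
\end{equation}
If at some point no regular agent remains, we go directly to Step 3.

Let $W$ be the next window, of phase $k$, and let $R'=R\setminus W\supseteq R_{k+1}$. Define
\[
\nu_j=\frac{V_j}{V_j(R')},\qquad c_j=\frac{s_j}{V_j(R')}=r_j+r_j\nu_j(W).
\]
By \eqref{eq:rest}, every regular agent has $r_j\le c_j\le1/a_k$. Suppose that agent $j$ receives a part of $W$ of $\nu_j$-value at least $y_j$, where $0\le y_j\le c_j$. We then lower $s_j$ by $y_jV_j(R')$, so the new value of $r_j$ is
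\begin{equation}\label{eq:update}
c_j-y_j=r_j+r_j\nu_j(W)-y_j.
\end{equation}
We will achieve $\sum y_j\ge\sum r_j\nu_j(W)$ separately for the exceptional and for the regular agents.

For the exceptional agents, maximize $\sum_jx_j\nu_j(W)$ subject to
\[
\sum_jx_j=\rho,\qquad0\le x_j\le c_j/\nu_j(W).
\]
The vector $(r_j)$ is feasible. Take an optimal vertex $x$; at most one of its coordinates lies strictly between its bounds. Apply Lemma \ref{lem:base} to $W$, with normalized measures. The participants are the agents with $x_j>0$, with entitlements $x_j$, and one dummy agent with entitlement $1-\rho$ and measure
\[
p=\sum_{j\text{ regular}}r_j\nu_j.
\]
The exceptional agents can now take $y_j=x_j\nu_j(W)$, and the optimality of $x$ gives their inequality. All participating exceptional agents, except at most one, leave. If $f$ of them leave, then at most $2f+4$ cuts were made.

The dummy receives a set $W^*$ with $p(W^*)\ge(1-\rho)p(W)$. Apply Lemma \ref{lem:window} to the glued $W^*$ and the regular agents, with $g=g_k$ and $w_j=r_j/(1-\rho)$. This is allowed: there are at most $g_k$ cells, each of $\nu_j$-value at most $c_j$, the weights sum to at most $1$, and $w_j\le2/a_k\le1/(1000g_k^2)$. The two runs have total worth at least $p(W^*)/(1-\rho)\ge p(W)$. Letting $y_j$ be agent $j$'s contribution to the worth gives the inequality for the regular agents. All agents in the two runs leave, except at most four, who become exceptional. If $f'$ regular agents leave, then at most $f'+6$ cuts were made.

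By \eqref{eq:update}, the sum $\sum_jr_j$ has not increased, and $\rho$ has increased by at most $4/a_k$. Initially $\rho\le1/4$, and by \eqref{eq:blocks} its total increase is less than $1/4$ for large $q$. So \eqref{eq:inv} is maintained.

\medskip\noindent\emph{Step 3: the remainder.}
If a regular agent remains, then $R=R_z$, which has $M/2^z\le4A\sqrt q$ cells. Every regular agent then has $r_j\ge1/(4A\sqrt q)$, so there are at most $4A\sqrt q$ of them. By \eqref{eq:inv} and Lemma \ref{lem:base}, all residual demands can be met within $R$, at two cuts per remaining agent.

In total, we used one cut for each agent who left as a regular agent in Step 2, two cuts for each other agent, and $O(1)$ further cuts per block. The agents who cost two cuts are those of $E$, at most four per window, and at most $4A\sqrt q$ others. The lemma follows from \eqref{eq:blocks}.
\end{proof}

\subsection{Finding a grid}
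\begin{lemma}\label{lem:select}
Suppose that all $n$ entitlements are at most $1/q$, and let $M\ge4n$ be an integer. There are a possibly empty set $E=\{i_1,i_2,\dots\}$ of agents and non-overlapping intervals $J_1,\dots,J_{|E|}$ with $V_{i_k}(J_k)=t_{i_k}$, such that:

(i) for every $k\le|E|$ and every $j\notin\{i_1,\dots,i_k\}$,
\[
V_j(J_1\cup\dots\cup J_k)\le\frac{4k}M+\frac{\ln n}q;
\]

(ii) the agents outside $E$ have a grid of at most $M$ cells.
\end{lemma}
\begin{proof}
We choose the agents one at a time, keeping each chosen interval worth at most $t_j$ to every unchosen agent $j$. After $k$ choices, let $S$ be the set of unchosen agents, and put
\[
\Psi_k=\sum_{j\in S}\exp\big(qV_j(J_1\cup\dots\cup J_k)\big),\qquad\text{so that }\Psi_0=n.
\]
Sweep the original cake from left to right, and close a cell whenever its value reaches $t_j$ for some $j\in S$. Call such a cell \emph{full}, with \emph{owner} $j$. Only the last cell can fail to be full. The result is a grid for $S$. If it has at most $M$ cells, stop.

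Otherwise there are at least $M$ full cells. An earlier interval cannot contain a full cell together with more cake, since it would then be worth more than $t_j$ to the owner $j$. So each earlier interval overlaps at most two full cells, and at least $M-2n\ge M/2$ full cells overlap none.

Let $Q$ be a uniformly random one of these cells. Every $j\in S$ has $qV_j(Q)\le1$ and $\mathbb E\,V_j(Q)\le2/M$. Since $\exp(x)\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(qV_j(Q))\le1+4q/M$. Hence we can choose one of these cells as $J_{k+1}$, and its owner as $i_{k+1}$, so that $\Psi_{k+1}\le(1+4q/M)\Psi_k$. It follows that $\Psi_k\le n\exp(4qk/M)$ for all $k$, which gives (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $q^*$ attain the minimum in \eqref{eq:d}. Throughout, $n$ and $d$ refer to the original instance. We prove (b) first.

\begin{proof}[Proof of (b)]
Fix $0<\varepsilon\le1/10$. It suffices to prove the bound $n+d+7\varepsilon n+O_\varepsilon(\sqrt n)$ for large $n$.

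Replace each agent $i$ by $\lceil\varepsilon nt_i\rceil$ clones. There are now $n'\le(1+\varepsilon)n$ agents, with entitlements $t_j\le1/(\varepsilon n)$. Put $k_j=\lceil q^*t_j\rceil\le\lceil1/\varepsilon\rceil$. Since $m\lceil x/m\rceil\le\lceil x\rceil+m-1$ for every positive integer $m$,
\begin{equation}\label{eq:k}
\sum_jk_j\le q^*+d+\varepsilon n.
\end{equation}
Apply Lemma \ref{lem:select} with $q=\varepsilon n$ and $M=\lceil16n/\varepsilon\rceil$, obtaining a set $E$.

\medskip\noindent\emph{Case 1: $t(E)\le2\varepsilon$.}
By \eqref{eq:k},
\[
|E|\le\sum_j(k_j-q^*t_j)+q^*t(E)\le d+3\varepsilon n.
\]
Lemma \ref{lem:grid}, with $A=17/\varepsilon^2$, gives at most $n+d+4\varepsilon n+O_\varepsilon(\sqrt n)$ cuts.

\medskip\noindent\emph{Case 2: $t(E)>2\varepsilon$.}
Here we count assigned intervals. Give each agent of $E$ her interval from Lemma \ref{lem:select}. Let $S$ be the set of the other agents, and let $r=|S|$. If $r=0$, only $n'$ intervals are assigned and we are done. Otherwise let $C'$ be the glued remainder. By Lemma \ref{lem:select}(i), for large $n$ every $j\in S$ has $V_j(C')\ge1-\varepsilon$.

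The cake $C'$ has at most $|E|=n'-r$ seams. Put $m=\max(0,\lfloor q^*\rfloor-r)$. Declare $m$ of the seams, or all of them if there are fewer, to be \emph{barriers}. At most $n'-\lfloor q^*\rfloor$ seams are not barriers.

\emph{Classes of agents.}
For a set $L\subseteq\{j\in S:t_j<1/r\}$, define $\varphi_j=1/r$ for $j\in L$ and $\varphi_j=t_j$ for $j\in S\setminus L$. Choose $L$ inclusion-maximal subject to $\varphi(S)\le1-2\varepsilon$. This is possible since the empty set qualifies. Split $S$ into the classes
\[
S_0=S\setminus L,\qquad S_k=\{j\in L:k_j=k\}\quad(1\le k\le\lceil1/\varepsilon\rceil).
\]
Put $\delta=\varepsilon/(\lceil1/\varepsilon\rceil+1)$ and $\pi_k=(\varphi(S_k)+\delta)/(1-\varepsilon)$. Then $\sum_k\pi_k\le1$ and $\sum_k(\pi_k-\varphi(S_k))\le2\varepsilon$.

\emph{A part of the cake for each class.}
Cut $C'$ into $O_\varepsilon(\sqrt n)$ blocks, each covered by at most $\sqrt n$ cells and having at most $\sqrt n$ barriers in its interior. Each block is worth at most $1/(\varepsilon\sqrt n)$ to every agent of $S$. Independently, put each block into a set $C_k$ with probability $\pi_k$, and discard it with the remaining probability. Let $b_k$ be the number of barriers interior to blocks of $C_k$. By Hoeffding's inequality, each of the inequalities
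\[
V_j(C_k)\ge\varphi(S_k)+\delta/2\quad(j\in S),\qquad b_k\le m\pi_k+\delta n
\]
fails with probability $\exp(-\Omega_\varepsilon(\sqrt n))$. Fix an outcome in which all of them hold.

Glue each $C_k$ and keep $\min(b_k,\lfloor m\varphi(S_k)\rfloor)$ of its $b_k$ barriers. Over all $k$, this drops at most $3\varepsilon n+O_\varepsilon(1)$ barriers. We will count intervals of the glued cakes $C_k$ that do not cross a kept barrier. Passing back to $C$ adds at most one interval for each other seam and each block boundary. The total addition is at most
\begin{equation}\label{eq:seams}
n'-q^*+3\varepsilon n+O_\varepsilon(\sqrt n).
\end{equation}

\emph{The classes with $k\ge1$.}
If $S_k$ is nonempty, put $\phi=\varphi(S_k)=|S_k|/r$. The kept barriers split $C_k$ into at most $m\phi+1$ intervals. The multi-cake theorem gives every $j\in S_k$ at most $k_j=k$ intervals, of total value at least
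\[
\phi\cdot\min\Big(\frac1{\phi r},\frac k{m\phi+\phi r}\Big)=\min\Big(\frac1r,\frac k{m+r}\Big)\ge t_j.
\]
The last inequality holds because $t_j<1/r$, and either $m=0$ or $m+r\le q^*$.

\emph{The class $S_0$.}
On $C_0$, the normalized entitlements $t_j/V_j(C_0)$ of the agents in $S_0$ sum to at most $1$, and each is at most $2/(\delta\varepsilon n)$. These agents have a grid of at most $M$ cells. Apply Lemma \ref{lem:grid} with $q=\delta\varepsilon n/2$ and an empty exceptional set, and then cut at the kept barriers. This satisfies $S_0$ with at most $\sum_{j\in S_0}(1+mt_j)+O_\varepsilon(\sqrt n)$ intervals. We claim that
\begin{equation}\label{eq:S0}
\sum_{j\in S_0}(1+mt_j-k_j)\le2\varepsilon n+1.
\end{equation}
This is clear if $m=0$. Otherwise $m+r\le q^*\le n$, so each term is at most $1-rt_j$. If no agent of $S_0$ has $t_j<1/r$, then no term is positive. If some agent does, the maximality of $L$ gives $\varphi(S)>1-2\varepsilon-1/r$, and therefore
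\[
\sum_{j\in S_0}(1-rt_j)=r\big(1-\varphi(S)\big)<2\varepsilon r+1.
\]
This proves \eqref{eq:S0}.

Every $j\in E$ holds one interval, and $k_j\ge1$. By \eqref{eq:k}, \eqref{eq:seams} and \eqref{eq:S0}, the number of assigned intervals in $C$ is at most
\[
\sum_jk_j+2\varepsilon n+(n'-q^*+3\varepsilon n)+O_\varepsilon(\sqrt n)\le n+d+7\varepsilon n+O_\varepsilon(\sqrt n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (a)]
By Lemma \ref{lem:base} we may assume that $n$ is large. If $d>n/20$, the claim follows from (b) with $\varepsilon=1/10$. So let $d\le n/20$, and write $q=q^*$.

Replace each agent $i$ by $\lceil qt_i\rceil$ clones. There are now $n'=q+d$ agents, with entitlements at most $1/q$. Here $n\le n'\le n+d$ and $q\ge19n/20$. Apply Lemma \ref{lem:select} with $M=8n'\le9q$, and put $k=\lceil2d+2\ln n'\rceil$. There are two cases.
\begin{itemize}
\item $|E|<k$. Then $t(E)\le k/q\le1/4$. Lemma \ref{lem:grid}, with $A=9$, gives at most $n'+k+O(\sqrt n)$ cuts.
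\item $|E|\ge k$. Give only the first $k$ agents of $E$ their intervals, using at most $2k$ cuts. Each of the other $n'-k$ agents values the remainder at least at
\[
1-\frac{k/2+\ln n'}q\ge\frac{n'-k}q.
\]
By the theorem of Steinhaus, at most $n'-k$ cuts of the glued remainder give each of them at least $1/q$. In total there are at most $n'+k$ cuts.
\end{itemize}
In both cases the claim follows from $n'+k\le n+3d+O(\log n)$.
\end{proof}

\subsection{Consequences}
\begin{corollary}
Let $n\to\infty$.

(a) For any sequence of entitlement vectors, $\cuts(t)/n\to1$ if and only if $\Delta(t)\to0$, and $\cuts(t)/n\to2$ if and only if $\Delta(t)\to1$.

(b) Uniformly over integers $1\le q\le n$, the maximum of $\cuts(t)$ over all $t$ with $\max_it_i\le1/q$ is $2n-q+o(n)$. In particular, the coefficient of $d(t)$ in Theorem \ref{thm:upper}(b) cannot be lowered.

(c) If $t$ is uniformly distributed on the simplex, then $\mathbb E\cuts(t)\le\big(\frac e{e-1}+o(1)\big)n$.
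\end{corollary}
\begin{proof}
(a) By Theorems \ref{thm:lower}(a) and \ref{thm:upper}(b), the ratio $\cuts(t)/n$ tends to $1$ exactly when $d/n\to0$, and to $2$ exactly when $d/n\to1$. Lemma \ref{lem:tv} translates these into the conditions on $\Delta$.

(b) Combine \eqref{eq:dmax} with Theorems \ref{thm:upper}(b) and \ref{thm:lower}(b).

(c) Taking $q=n$ in \eqref{eq:d} gives $n+d\le\sum_i\lceil nt_i\rceil$. Moreover,
\[
\mathbb E\lceil nt_i\rceil=\sum_{k=0}^{n-1}(1-k/n)^{n-1}\le\sum_{k\ge0}e^{-k(n-1)/n}=\frac e{e-1}+o(1).
\]
Now apply Theorem \ref{thm:upper}(b).
\end{proof}

We do not know whether the error terms in Theorem \ref{thm:upper} must grow with $n$.

\begin{question*}
Is $\cuts(t)\le n+d(t)+O(1)$ for every entitlement vector $t$?
\end{question*}

A first test is the family of unequal entitlement vectors with all entries at most $1/(n-1)$. For these, the results above place $\cuts(t)$ between $n$ and $n+O(\sqrt n)$.

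\end{document}
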